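\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\cE{\mathcal{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\cV{\mathcal{V}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\cF{\mathcal{F}}
\newcommand\KL{\mathsf{KL}}
\newcommand\Var{\mathsf{Var}}
\newcommand\Dir{\mathrm{Dirichlet}}

\title{On what a variational estimator cannot see:
Loss of identification in mixed membership models,
and a two-sample test that avoids it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational estimator converges to a pseudo-true value. To detect differences
between populations with it, or to remove its bias by simulation, one needs
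that value to determine the true parameter. We show that this can fail for
mean-field inference in mixed membership models, including latent Dirichlet
allocation. Wherever the fitted Dirichlet parameters are at least $1/2$, almost
every true parameter lies on a manifold of true parameters that share a
maximizer of the population evidence lower bound (ELBO). For a fixed document
length and number of topics, and balanced word frequencies, the dimension of
this manifold is proportional to the dimension of the model. A second collapse
occurs for all Dirichlet parameters when the groups have nearly disjoint
supports. With two groups and at least four binary items, it yields distinct
populations under which the estimate and its bootstrap replicates have the same
joint law, up to an exponentially small error. The loss comes from the
maximization: the population ELBO, as a function, determines the distribution
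of the response counts. Evaluating it at random points gives a consistent
two-sample test and, under an identifying design, valid bootstrap intervals for
almost every true parameter.
\end{abstract}

\section{Introduction}

Variational inference replaces an intractable log-likelihood by a lower bound,
the ELBO, and maximizes that bound (Jordan et al., 1999). It is a standard way
to fit mixed membership models, such as latent Dirichlet allocation (LDA; Blei
et al., 2003) and the grade of membership model for surveys (Erosheva et al.,
2007). The result is an M-estimator whose limit $\theta_{ELBO}$ need not be the
true parameter, even under a correct model (Westling and McCormick, 2019).

Chen, Wang and Erosheva (2018) proved that, under regularity conditions, the
bootstrap gives valid confidence intervals (CIs) for $\theta_{ELBO}$. They also
explained why such intervals are useful in spite of the bias. Equal populations
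have equal values of $\theta_{ELBO}$, so two samples can be compared through
variational estimates, much as through maximum likelihood estimates. Another
response to the bias is to remove it by simulation (Gouri\'eroux et al., 1993;
Kuk, 1995). Balke et al.\ (2026) take this route for variational estimators of
earnings dynamics.

Both responses depend on a converse. The test has power against all
alternatives in the model, and the bias can be undone, only if different true
parameters have different values of $\theta_{ELBO}$. This asks much less than
consistency, since a badly biased estimator may still be an invertible function
of the truth.

Earlier work on topic models has concentrated on accuracy and bias. Pati et
al.\ (2018) and Zhong et al.\ (2025) give conditions under which the mean-field
approximation is accurate. Minka and Lafferty (2002) observed numerically that
it favors extreme topics, and Ghorbani et al.\ (2019) proved that it can produce
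spurious topics in a high-dimensional Gaussian model. Turner and Sahani (2011)
describe the pull toward parameters where the bound is tight. The special role
of the value $1/2$ appears in Asuncion et al.\ (2009) and Nakajima et al.\
(2014). To our knowledge, it has not been determined whether the variational
limit identifies the true parameter.

We show that it does not, and we locate the step at which information is lost.
\begin{itemize}
\item If the fitted Dirichlet parameters are at least $1/2$, every data set
with nonconstant response counts produces exact zeros in the fit
(Theorem~\ref{thm:zeros}). As a result, almost every true parameter in this
regime shares an ELBO maximizer with a manifold of others, and no function of
the limit recovers the truth on a set of positive measure
(Theorem~\ref{thm:blind}).
\item Near a model in which each response reveals its group, the estimator
reports exactly such a model (Theorem~\ref{thm:pure}). This holds for all
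Dirichlet parameters and for a general class of priors. With two groups and
binary items, the bootstrap replicates cannot help either
(Corollary~\ref{cor:tv}).
\item The ELBO surface determines the law of the response counts. Its values at
a few random points support a consistent test and, under an identifying design,
CIs for almost every true parameter (Theorem~\ref{thm:probe}).
\end{itemize}

\paragraph{Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:loss} presents the
loss of identification, and Section~\ref{sec:probe} shows how to avoid it.
Section~\ref{sec:example} solves a two-sample example exactly, and
Section~\ref{sec:disc} discusses scope. All proofs are in the appendix.

\section{Variational Inference in Mixed Membership Models}\label{sec:model}

Every individual answers $J$ variables. Variable $j$ is asked $R_j\ge1$ times
and has a finite set $\cV_j$ of at least two categories. We regard these sets
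as disjoint, with union $\cV$. A response pattern is $x=(x_1,\dots,x_N)$, where
$N=\sum_jR_j$, and $y_v=y_v(x)$ counts the occurrences of category $v$. LDA
with documents of length $N$ has $J=1$. The survey model of Chen et al.\ (2018)
has $R_j=1$ and $|\cV_j|=2$.

There are $K\ge2$ groups. Group $k$ has a profile $\pi_k$ whose restriction to
each $\cV_j$ is a probability vector. Write $\Pi=(\pi_1,\dots,\pi_K)$ and
$\pi(v)=(\pi_1(v),\dots,\pi_K(v))$. An individual draws
$\lambda\sim\Dir(\alpha)$ and then independent labels $g_1,\dots,g_N$ from
$\lambda$. Given these, the responses are independent, and response $r$ is
drawn from profile $\pi_{g_r}$. Let $P_\theta$ be the resulting law of $x$,
where $\theta=(\Pi,\alpha)$.

In the parameter space $\Theta$ the profiles are unrestricted and
$\alpha\in\cA\subset(0,\infty)^K$. The set $\cA$ is either one point ($\alpha$
fixed) or a cube $[\underline a,\bar a]^K$ ($\alpha$ estimated). Let
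$d=\dim\Theta$. Interiors and null sets are taken in the affine hull of
$\Theta$. A \emph{relabeling} permutes the groups, and a subscript $+$ denotes
a sum over groups.

The mean-field ELBO, with its local parameters optimized, is
\[
\cE(\theta|x)=\sup_{q,q'}\ \E_{q\otimes q'}
\log\frac{p_\theta(x,\lambda,g)}{q(\lambda)q'(g)} .
\]
The best $q$ is Dirichlet and the best $q'$ is a product, so this is the usual
criterion. For any distribution $P$ of $x$, put
\[
\Psi_P(\theta)=\E_P\,\cE(\theta|X),\qquad
L_P(\theta)=\E_P\log p_\theta(X),\qquad
M(P)=\underset{\theta\in\Theta}{\sf argmax}\ \Psi_P(\theta).
\]
The variational estimates are the elements of $M(\widehat P_n)$, where
$\widehat P_n$ is the empirical distribution of $n$ independent individuals. We
say that the \emph{target is unique} at $P$ if all elements of $M(P)$ are
relabelings of one point, which is then $\theta_{ELBO}$.

The failures below are not caused by the model, which is identified.

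\begin{lem}\label{lem:id}
Suppose that the $N$ responses can be divided into four blocks, in each of
which the $K$ profiles of $\theta$ are affinely independent. If
$P_{\theta'}=P_\theta$, then $\theta'$ is a relabeling of $\theta$.
\end{lem}

Moment identification of LDA goes back to Anandkumar et al.\ (2012). We include
a short proof of the version we need, in which $\alpha_+$ is unknown. Its
hypothesis holds on an open set of full measure under the following design
condition.
\begin{itemize}
\item[(A0)] The responses can be divided into four blocks so that the distinct
variables in each block satisfy $\sum_j(|\cV_j|-1)\ge K-1$.
\end{itemize}
For LDA, (A0) means $N\ge4$ and $|\cV|\ge K$. For binary items it means
$J\ge4(K-1)$.

\section{Loss of Identification}\label{sec:loss}

\subsection{Almost every parameter}

We first write the ELBO as a penalized likelihood for an incidental parameter.
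This is an exact form of the approximate link with MAP estimation noted by
Asuncion et al.\ (2009). Let $\Delta$ be the open probability simplex in
$\R^K$.

\begin{lem}\label{lem:rep}
There is a function $h_\alpha(w)$, analytic in
$(\alpha,w)\in(0,\infty)^K\times\Delta$ and otherwise depending only on $N$,
such that
\begin{equation}\label{eq:rep}
\cE(\theta|x)=\max_{w\in\Delta}\{f_x(w)+h_\alpha(w)\},\qquad
f_x(w)=\sum_vy_v\log(\pi(v)\cdot w).
\end{equation}
For $\alpha$ in a compact set, the maximum is attained in
$W=\{w\in\Delta:\min_kw_k\ge w_0\}$, where $w_0>0$ depends only on that set and
$N$. If $\min_k\alpha_k\ge1/2$, the Hessian of $h_\alpha$ is negative definite
on $\Delta$.
\end{lem}

A concave penalty rewards moving the memberships toward its mode, and spreading
the profiles apart compensates for that move. Only the constraints
$\pi_k(v)\ge0$ stop the process. The next theorem bounds from below how many of
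them are active. Define
\[
\bar y_v=\E_P\,y_v,\qquad D(P)=\sum_v\Var_P(y_v),\qquad
\cZ(\Pi)=\{v:\pi_k(v)=0\text{ for some }k\}.
\]

\begin{thm}\label{thm:zeros}
There is $c_0>0$, depending only on $K$, $N$ and $\cA$, with the following
property. For every distribution $P$ and every $(\Pi,\alpha)\in M(P)$ with
$\min_k\alpha_k\ge1/2$,
\[
\sum_{v\in\cZ(\Pi)}\bar y_v\ \ge\ c_0\,D(P).
\]
\end{thm}

Here $P$ may be a population, a sample or a bootstrap sample. Unobserved
categories contribute nothing to the left side, and $c_0$ does not depend on
the number of categories.

Let $\Theta_*$ be the set of interior $\theta$ for which $M(P_\theta)$ has an
element whose Dirichlet parameters are all at least $1/2$. If
$\cA\subset[1/2,\infty)^K$, this is the whole interior of $\Theta$. Let
$p_{\max}(\theta)<1$ be the largest marginal probability of a category under
$P_\theta$, and set
\[
d_0(\theta)=\big\lceil c_0\,\{1/p_{\max}(\theta)-1\}\big\rceil\ \ge1 .
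\]

\begin{thm}\label{thm:blind}
\begin{itemize}
\item[(a)] Almost every $\theta\in\Theta_*$ lies on a $C^1$ manifold
$\cF\subset\Theta_*$ of dimension at least $d_0(\theta)$ such that
\[
\bigcap_{\theta'\in\cF}M(P_{\theta'})\neq\emptyset .
\]
If the target is unique at $P_\theta$, it is unique and the same throughout
$\cF$. Under (A0), $\cF$ can be chosen so that the distributions $P_{\theta'}$,
$\theta'\in\cF$, are pairwise distinct.
\item[(b)] Let $T:\Theta\to\Theta$ be any Borel map. The set of
$\theta\in\Theta_*$ such that $T(\eta)$ is a relabeling of $\theta$ for every
$\eta\in M(P_\theta)$ has measure zero.
\end{itemize}
\end{thm}

Suppose that the target is unique, as the bootstrap theory of Chen et al.\
(2018) requires. Draw two samples from different points of $\cF$, and reject
equality when a confidence set for $\theta_{ELBO,X}-\theta_{ELBO,Y}$ excludes
zero. If that set is asymptotically valid, the limiting power is at most the
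nominal level. A likelihood ratio test separates the same two populations with
probability tending to one.

Part (b) rules out every correction that acts on the variational limit alone,
even one built with complete knowledge of the model. By part (a), the equation
that matches simulated and observed variational limits has a continuum of
solutions.

\begin{remark}[Increasing dimension]
Consider LDA with $K$, $N$ and $\cA\subset[1/2,\infty)^K$ fixed, and let the
vocabulary size $V$ grow. Then $d\le KV$. On the open set where
$p_{\max}<C/V$, with $C>1$, we have $d_0(\theta)\ge c_0(V/C-1)$. Thus an
asymptotic fraction of at least $c_0/(CK)$ of all parameter directions is lost.
\end{remark}

\subsection{Nearly pure groups}

A different mechanism works for all $\alpha$. Call $\theta$ \emph{pure} if for
each category $v$ there is exactly one group $k(v)$ with $\pi_{k(v)}(v)>0$. The
responses then reveal the labels, and the mean-field approximation is exact.
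One might expect the estimator to be most reliable near such a point.

For the next theorem, let $(\lambda,g)$ have an arbitrary joint law, indexed by
$\alpha$ in a compact metric space $\cA$. The responses depend on $g$ as
before. Let $\rho_{\alpha,g}$ be the law of $\lambda$ given $g$. The
variational family may be any set of products $q(\lambda)q'(g)$ that contains
all the laws $\rho_{\alpha,g}\otimes\delta_g$.

\medskip\noindent{\bf Assumptions.}
\begin{itemize}
\item[(A1)] For each $g$, the probability $p_\alpha(g)$ is positive and
continuous in $\alpha$.
\item[(A2)] There is $\kappa>0$ such that, for all $\alpha$, the total
variation distance between $\rho_{\alpha,g}$ and $\rho_{\alpha,g'}$ is at least
$\kappa$ whenever $g$ and $g'$ differ in exactly one coordinate.
\item[(A3)] The point $\theta^\circ$ is pure, and so is every $\theta$ with
$P_\theta=P_{\theta^\circ}$.
\end{itemize}
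Assumption (A2) says that each label is informative about $\lambda$, and (A3)
is a weak form of identifiability. The Dirichlet model satisfies (A1). It
satisfies (A2) by compactness, because changing one label changes the Dirichlet
posterior. By Lemma~\ref{lem:id}, it satisfies (A3) at every pure point when
$N\ge4$.

\begin{thm}\label{thm:pure}
Assume (A1--3). For every distribution $P$ in some neighborhood of
$P_{\theta^\circ}$, the set $M(P)$ is exactly the set of maximizers of $L_P$
over the pure parameters.
\end{thm}

The gap between the log-likelihood and the ELBO acts here as an $\ell_1$
penalty on the overlap between groups. In LDA it sets $(K-1)V$ of the $KV$
topic probabilities to zero, throughout an open set of true parameters. In the
survey model this gives an impossibility result for arbitrary tests.

\begin{cor}\label{cor:tv}
Take the Dirichlet model with $K=2$ and $J\ge4$ binary items, each asked once,
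with $\alpha$ fixed or estimated. Let $\theta^\circ\in\Theta$ be a point at
which group 1 always answers yes and group 2 always answers no. There are a
neighborhood of $\theta^\circ$ and constants $c,C>0$ with the following
property. If $\theta,\theta'$ lie in this neighborhood and give the same law to
the number of yes answers, then the laws of
\[
\big(M(\widehat P_n),\,M(\widehat P_n^{*(1)}),\dots,M(\widehat P_n^{*(B)})\big)
\]
under $\theta$ and $\theta'$ differ by at most $C(B+1)e^{-cn}$ in total
variation. Here $\widehat P_n^{*(1)},\dots,\widehat P_n^{*(B)}$ are empirical
bootstrap distributions.
\end{cor}

For example, obtain $\theta'$ from $\theta$ by exchanging two items with
different parameters. Then $P_{\theta'}\ne P_\theta$ by Lemma~\ref{lem:id}.
Yet, for samples of size $n$, every two-sample test computed from the estimates
and their replicates has power at most its size plus $C(B+1)e^{-cn}$.

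\section{Inference from the ELBO Surface}\label{sec:probe}

We return to the Dirichlet model. Chen et al.\ (2018) remark that their test
would remain legitimate if the Bernoulli parameters were fixed at a random
value. Fixing all the parameters at random turns out to restore power.

Call $\eta=(\Pi,\alpha)$ a \emph{probe} if all entries of $\Pi$ are positive
and $\alpha\in(1/2,\infty)^K$. A probe need not belong to $\Theta$, so this
places no restriction on the true Dirichlet parameters.

\begin{thm}\label{thm:probe}
\begin{itemize}
\item[(a)] If the count vector $y$ has different laws under $P$ and $P'$, then
$\Psi_P(\eta)\ne\Psi_{P'}(\eta)$ for almost every probe $\eta$.
\item[(b)] Assume (A0), and let the data come from $P_{\theta_0}$. For almost
every $\theta_0\in\Theta$ and almost every choice of probes
$\eta_1,\dots,\eta_{d+1}$, the estimator
\[
\widetilde\theta\in\underset{\theta\in\Theta}{\sf argmin}\
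\sum_{l=1}^{d+1}\big\{\Psi_{\widehat P_n}(\eta_l)-\Psi_{P_\theta}(\eta_l)\big\}^2
\]
satisfies, after relabeling,
$\sqrt n(\widetilde\theta-\theta_0)\overset{D}{\to}N(0,\Sigma)$ with $\Sigma$
nonsingular. If the replicates are labeled to match $\widetilde\theta$,
percentile bootstrap CIs for the free coordinates of $\theta_0$ have
asymptotically nominal coverage.
\end{itemize}
\end{thm}

Part (a) does not assume that either distribution belongs to the model. It
justifies the following procedure.

\begin{center}
\fbox{\parbox{5in}{
\begin{center}{\sc Two-sample test with a random probe.}\end{center}
\begin{enumerate}
\item Draw a probe $\eta$ from a density, independently of both samples.
\item Compute $\cE(\eta|x)$ for every individual by solving the concave problem
\eqref{eq:rep}.
\item Compare the two sample means by Welch's $t$-test.
\end{enumerate}}}
\end{center}

Against any fixed alternative with different laws of $y$, the power tends to
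one for almost every probe. Under the null hypothesis, with independent samples
and nonconstant $y$, the level is asymptotically correct. Indeed, part (a)
applied to point masses shows that $\cE(\eta|X)$ has positive variance.

Testing at a random point of an analytic family is an idea of Bierens (1990),
used for two samples by Chwialkowski et al.\ (2015). The dimension count in (b)
follows Sontag (2002). The new step is to prove that the ELBO separates
distributions.

\section{A Two-Sample Example}\label{sec:example}

The sets on which the estimator is constant can be large. Let one binary
question be asked $N\ge2$ times. Take $K=2$ and fix $\alpha=(a,a)$ with
$a\ge1/2$. For $t\in[0,1/2]$, let $\theta_t$ have
\[
\pi_1(\text{yes})=\tfrac12+t,\qquad \pi_2(\text{yes})=\tfrac12-t .
\]
At $t=0$ the responses are independent fair coins. At $t=1/2$ the groups are
perfectly separated.

\begin{prop}\label{prop:coin}
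There are $c,C>0$, depending only on $N$ and $a$, such that for every
$t\in[0,1/2]$ the variational estimate from $n$ draws from $P_{\theta_t}$
equals $\theta_{1/2}$, up to relabeling, with probability at least
$1-Ce^{-cn}$. The same holds for each empirical bootstrap replicate.
\end{prop}

Two responses of one individual have correlation $4t^2/(2a+1)$. Take $a=1$, and
draw one sample at $t=0$ and the other at $t=1/2$. The correlations are $0$ and
$1/3$, and the model is correctly specified for both. With probability tending
to one, the two estimates are identical and their percentile intervals have
length zero. This holds for every fixed $N$, however large.

\section{Discussion}\label{sec:disc}

\paragraph{Bias versus loss of identification}
A one-to-one bias can in principle be inverted, and it does not prevent a
comparison from detecting a difference. Theorems~\ref{thm:blind}
and~\ref{thm:pure} show that variational bias need not be of this kind. A small
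approximation error gives no protection, since the error vanishes at the center
of the neighborhood in Theorem~\ref{thm:pure}.

\paragraph{Which corrections remain possible}
Our negative results concern the maximizer. They do not exclude methods that
return to the data, such as Theorem~\ref{thm:probe}, score matching (Gallant
and Tauchen, 1996), or indirect inference with the multipliers of active
constraints (Calzolari et al., 2004). We have not shown that the last two
identify the parameter here. Our results also say nothing about the earnings
models of Balke et al.\ (2026).

\paragraph{Limitations}
All individuals share one design, and we place no prior on $\Pi$. The constant
$c_0$ depends on $N$ and has not been optimized. When a fitted Dirichlet
parameter is below $1/2$, we prove loss of identification only near pure
points. These exist only if $|\cV_j|\ge K$ for all $j$, so a four-group model
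for binary items is covered only by Theorems~\ref{thm:zeros},
\ref{thm:blind} and~\ref{thm:probe}. Finally, Theorem~\ref{thm:probe} makes no
claim of efficiency, and it treats $\Psi_{P_\theta}(\eta_l)$ as computed
exactly, although in practice it would be simulated.

\appendix
\section{Proofs}

We use standard facts about the o-minimal structure $\R_{\rm an,exp}$ (van den
Dries and Miller, 1996). Semialgebraic sets, the logarithm, and analytic
functions restricted to compact polytopes are definable, and first-order
constructions preserve definability. Given finitely many definable sets and
maps, there is a finite partition into cells, compatible with the sets, on each
of which the maps are $C^1$. Cells that are not open are null. Definable maps
do not increase dimension. A definable set with fibers of dimension at most $s$
over a base of dimension at most $s'$ has dimension at most $s+s'$.

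\begin{proof}[Proof of Lemma~\ref{lem:id}]
{\bf Part 1: reduction to moments.}
Let $\xi=\lambda-\E\lambda$, viewed in $\R^{K-1}$, and let $\Omega$ be its
covariance. If $U_b$ is the centered vector of response indicators in block
$b$, then $\E(U_b|\lambda)=A_b\xi$ with $A_b$ injective. Use primes for
$\theta'$. For $b\ne c$, the matrix
$A_b\Omega A_c^T=A_b'\Omega'A_c'^T$ has rank $K-1$. Hence $A_b'=A_bT_b$ with
$T_b$ invertible, and $T_b\Omega'T_c^T=\Omega$. Comparing two blocks through a
third shows that all $T_b$ equal one matrix $T$. The blocks are conditionally
independent, so $\xi$ and $T\xi'$ have the same moments up to order four.

{\bf Part 2: the concentration.}
Put $a=\alpha_+$, $\bar w=\alpha/a$, $z_k=e_k-\bar w$ and
$S_r=\sum_k\bar w_kz_k^{\otimes r}$. Choose coordinates with $S_2=I$, so that
$z_k\cdot z_l=1\{k=l\}/\bar w_k-1$. Then
\[
\|S_3\|^2=\sum_k\bar w_k^{-1}-3K+2,\qquad
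\sum_k\bar w_k\|z_k\|^4=\|S_3\|^2+K-1 .
\]
Multiplying $\xi$ by an independent Gamma$(a)$ variable gives a vector with
cumulants $(r-1)!\,aS_r$. Therefore
\[
\Omega=\frac{I}{a+1},\qquad
\E\xi^{\otimes3}=\frac{2S_3}{(a+1)(a+2)},\qquad
\E\|\xi\|^4=\frac{6(\|S_3\|^2+K-1)+a(K^2-1)}{(a+1)(a+2)(a+3)} .
\]
The skewness $\beta_1=\|\E(\Omega^{-1/2}\xi)^{\otimes3}\|^2$ and the kurtosis
$\beta_2=\E\|\Omega^{-1/2}\xi\|^4$ are invariant under invertible linear maps.
The last display gives
\[
\beta_2=\frac{3(a+2)}{2(a+3)}\,\beta_1
+(K-1)\,\frac{a+1}{a+3}\cdot\frac{(K+1)a+6}{a+2}.
\]
For $K\ge2$ the right side is strictly increasing in $a$. Hence $a'=a$.

{\bf Part 3: the vertices.}
The measures $\sum_k\bar w_k\delta_{z_k}$ and
$\sum_k\bar w_k'\delta_{Tz_k'}$ now have the same moments up to order three.
Let $\chi_k$ be the barycentric coordinates of the simplex with vertices $z_k$.
For $k\ne l$, the product $\chi_k\chi_l$ is orthogonal to all affine functions
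under the first measure, and so under the second. Affine functions span all
functions on the support of the second, so $\chi_k\chi_l$ vanishes there. Thus
the supports agree, and so do the weights $\E\chi_k$. After relabeling,
$\alpha'=\alpha$ and $T=I$. Together with the equality of the response means,
this gives $\Pi'=\Pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Let $\psi$ be the digamma function. We need the classical inequalities
\begin{equation}\label{eq:psi}
t-\tfrac12<e^{\psi(t)}<1/\psi'(t)<t,\qquad t>0 .
\end{equation}
They follow from $\psi'(t)>1/t+1/(2t^2)$, which gives the last one directly.
For the others, $F=(\psi')^2+\psi''$ satisfies
$F(t)-F(t+1)=2t^{-2}\{\psi'(t)-1/t-1/(2t^2)\}>0$ and tends to zero, so $F>0$.
Thus $e^\psi$ is strictly convex. It therefore lies above its asymptote
$t-1/2$ and has slope below one.

{\bf Part 1: the representation.}
Given $q'$, the best $q$ is Dirichlet with parameter $\alpha$ plus the expected
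label counts. We may thus take $q=\Dir(\phi)$ with $\phi$ in
$\Phi=\{\phi>0:\phi_+=\alpha_++N\}$, and the maximum is attained in the compact
subset where $\phi\ge\alpha$. Put
\[
m=\phi-\alpha,\qquad u_k=e^{\psi(\phi_k)},\qquad w=u/u_+ .
\]
The map $\phi\mapsto w$ is an analytic diffeomorphism from $\Phi$ to $\Delta$,
with inverse analytic also in $\alpha$. Indeed,
$\sum_k\psi^{-1}(\log(tw_k))$ increases from $0$ to $\infty$ in $t$, with
positive derivative. Optimizing over $q'$ gives
\[
\sum_vy_v\log\sum_k\pi_k(v)e^{\psi(\phi_k)-\psi(\phi_+)}
-\KL\{\Dir(\phi)\,\|\,\Dir(\alpha)\}=f_x(w)+h_\alpha(w),
\]
where, with $\mathrm B$ the multivariate beta function,
\begin{equation}\label{eq:h}
h_\alpha(w)=\log\frac{\mathrm B(\phi)}{\mathrm B(\alpha)}-\sum_km_k\log w_k .
\end{equation}
If $\phi\ge\alpha$, then $w_k\ge e^{\psi(\alpha_k)}/(\alpha_++N)$ by
\eqref{eq:psi}. This provides $w_0$.

{\bf Part 2: concavity.}
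The partial derivative of \eqref{eq:h} in $\phi_k$ does not depend on $k$, and
$\phi_+$ is constant. So, along the simplex,
\begin{equation}\label{eq:grad}
\nabla h_\alpha(w)=-(m_k/w_k)_{k\le K}.
\end{equation}
Move along a line with velocity $\dot w_k=w_k\zeta_k$, where $\zeta\ne0$ and
$\sum_ku_k\zeta_k=0$. Put $s_k=1/\psi'(\phi_k)$. Differentiating
$\psi(\phi_k)=\log w_k+\log u_+$ gives
$\dot\phi_k=s_k(\zeta_k-\sum_ls_l\zeta_l/s_+)$. Hence
\[
\ddot h_\alpha=-\sum_k(s_k-m_k)\zeta_k^2+\Big(\sum_ks_k\zeta_k\Big)^2\Big/s_+ .
\]
By \eqref{eq:psi}, $0<u_k<s_k$. The Cauchy--Schwarz inequality then gives
\[
\Big(\sum_ks_k\zeta_k\Big)^2=\Big(\sum_k(s_k-u_k)\zeta_k\Big)^2
\le s_+\sum_k(s_k-u_k)\zeta_k^2 .
\]
Thus $\ddot h_\alpha\le-\sum_k(u_k-m_k)\zeta_k^2$. This is negative, because
$u_k-m_k>\alpha_k-1/2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
Write $h=h_\alpha$, and let $w=w(X)\in W$ be the maximizer in \eqref{eq:rep}.
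The mode $w^*$ of $h$ also lies in $W$, as one sees by taking identical
profiles. Put $\bar\pi(v)=\pi(v)\cdot w^*$. Throughout, $j$ is the variable
containing $v$, and constants depend only on $K$, $N$ and $\cA$. We bound
$\E\|w-w^*\|^2$ from above by the mass of $\cZ$ and from below by $D(P)$.

{\bf Part 1: upper bound.}
With $w(\cdot)$ held fixed, $\Pi$ maximizes the concave function
$\Pi'\mapsto\E\sum_vy_v\log(\pi'(v)\cdot w)$, and the maximum is finite. The
partial derivatives at $\Pi$ are
\[
G_k(v)=\E\,\frac{y_vw_k}{\pi(v)\cdot w},
\]
read as zero when $\bar y_v=0$. Let $\mu_{jk}=\max_{v\in\cV_j}G_k(v)$.
Optimality gives $G_k(v)=\mu_{jk}$ whenever $\pi_k(v)>0$. Hence
\[
\sum_k\pi_k(v)\mu_{jk}=\bar y_v,\qquad\sum_k\mu_{jk}=R_j ,
\]
where the second identity is the sum of the first over $\cV_j$. Since
$G_k(v)\ge w_0G_l(v)$ for all $k,l$, we have $\mu_{jk}\ge w_0R_j/K$. It follows
that $R_j\bar\pi(v)\le K\bar y_v/w_0$.

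Next, $\nabla f_X(w)\cdot w=N$, and $w$ is a stationary point of $f_X+h$ on
$\Delta$. Therefore
\begin{equation}\label{eq:key}
\begin{aligned}
\sum_{v,k}\bar\pi(v)\{\mu_{jk}-G_k(v)\}
&=\E\,\nabla f_X(w)\cdot(w-w^*)\\
&=\E\,\nabla h(w)\cdot(w^*-w)\ \ge\ c_1\E\|w-w^*\|^2 .
\end{aligned}
\end{equation}
The inequality holds because, by Lemma~\ref{lem:rep} and compactness, $h$ is
strongly concave on $W$, uniformly over $\cA\cap[1/2,\infty)^K$. On the left,
only categories in $\cZ=\cZ(\Pi)$ contribute, each at most $R_j\bar\pi(v)$.
Thus
\begin{equation}\label{eq:upper}
c_1\E\|w-w^*\|^2\le\frac K{w_0}\sum_{v\in\cZ}\bar y_v .
\end{equation}

{\bf Part 2: lower bound.}
Let $p_v=\bar y_v/R_j$ and $\Psi_0=\sum_v\bar y_v\log p_v+h(w^*)$. On $W$ the
Hessian of $f_X$ has norm at most $N/w_0^2$, whatever the number of categories.
A Taylor expansion at the stationary point $w$ gives
\begin{equation}\label{eq:gain}
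\Psi_P(\Pi,\alpha)\le\E f_X(w^*)+h(w^*)+C_1\E\|w-w^*\|^2
\le\Psi_0+C_1\E\|w-w^*\|^2 .
\end{equation}
The second step is Gibbs' inequality for $\bar\pi$ on each $\cV_j$.

We now construct a competitor. Averaging over random signs shows that there are
$\sigma_v\in\{-1,1\}$ such that $S=\sum_v\sigma_v(y_v-\bar y_v)$ has
$\E S^2\ge D(P)$. Put $b_v=\sigma_v-\sum_{v'\in\cV_j}p_{v'}\sigma_{v'}$. Then
$|b_v|\le2$, $S=\sum_vb_vy_v$ and $|S|\le2N$. The profiles
\[
\pi_k'(v)=p_v\big\{1+\tfrac12b_v(1\{k=1\}-w_1^*)\big\}
\]
are admissible. For $0<\epsilon\le w_0/(4N)$, evaluate \eqref{eq:rep} at
$w'=w^*+\epsilon S(e_1-e_2)$. Its coordinates are at least $w_0/2$, and
$\pi'(v)\cdot w'=p_v(1+\epsilon b_vS/2)$. Using $\log(1+t)\ge t-t^2$ for
$|t|\le1/2$ and a Taylor expansion of $h$ at $w^*$, we get
\[
\Psi_P(\Pi',\alpha)\ge\Psi_0+(\epsilon/2-C_2\epsilon^2)\,\E S^2 .
\]
Fix $\epsilon$ so that also $C_2\epsilon\le1/4$. Since $(\Pi,\alpha)$ is a
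maximizer, \eqref{eq:gain} yields $C_1\E\|w-w^*\|^2\ge\epsilon D(P)/4$. Combine
this with \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
The probabilities $p_\theta(x)$ are rational in $\theta$, and \eqref{eq:rep}
can be maximized over the compact set $W$. So the relation
$\eta\in M(P_\theta)$ is definable, and so is $\Theta_*$. For
$\theta\in\Theta_*$, let $\eta(\theta)$ be the lexicographically first element
of the compact set of maximizers whose Dirichlet parameters are at least $1/2$.
This map is definable.

Replicates of a variable are conditionally independent and identically
distributed. Hence $\Var(y_v)\ge R_jp_v(1-p_v)$ under $P_\theta$, where $p_v$
is the marginal probability of $v$. It follows that
$D(P_\theta)\ge N(1-p_{\max})$, while $\bar y_v\le Np_{\max}$. By
Theorem~\ref{thm:zeros}, the profiles of $\eta(\theta)$ have at least
$d_0(\theta)$ zero entries.

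Up to a null set, $\Theta_*$ is a finite union of open cells with the following
properties. On each cell, $\eta(\cdot)$ is $C^1$ with constant rank and a
constant zero pattern, and the target is unique either everywhere or nowhere.
If the pattern has $z$ zeros, then $\eta(\cdot)$ takes values in a face of
$\Theta$ of dimension $d-z$, so its rank is at most $d-z$. By the constant rank
theorem, its level set through $\theta$ in the cell is a $C^1$ manifold $\cF$
of dimension at least $z\ge d_0(\theta)$.

Under (A0), almost every $\theta$ has a neighborhood on which
Lemma~\ref{lem:id} applies and which contains no two distinct relabelings of
one point. Intersecting $\cF$ with it completes (a).

For (b), the set in question is contained in the Borel set $E$ of those
$\theta$ for which $T(\eta(\theta))$ is a relabeling of $\theta$. Each level
set of $\eta(\cdot)$ contains at most $K!$ points of $E$. In the local
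coordinates of the constant rank theorem, the level sets are parallel affine
spaces of positive dimension. By Fubini's theorem, $E$ is null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
{\bf Part 1: a lower bound on the gap.}
The posterior is $p_\theta(g|x)\rho_{\alpha,g}(d\lambda)$. The divergence of
$q\otimes q'$ from it is therefore
\[
\sum_gq'(g)\Big\{\log\frac{q'(g)}{p_\theta(g|x)}+\KL(q\|\rho_{\alpha,g})\Big\}
\ge-\log\sum_gp_\theta(g|x)e^{-\KL(q\|\rho_{\alpha,g})}.
\]
Let $g,g'$ differ in one coordinate. By (A2) and Pinsker's inequality, one of
$\KL(q\|\rho_{\alpha,g})$ and $\KL(q\|\rho_{\alpha,g'})$ is at least
$\kappa^2/2$. Since $-\log t\ge1-t$,
\begin{equation}\label{eq:gap}
\log p_\theta(x)-\cE(\theta|x)\ge
(1-e^{-\kappa^2/2})\min\{p_\theta(g|x),p_\theta(g'|x)\}.
\end{equation}
At a pure parameter the posterior belongs to the variational family, so
$\Psi_P=L_P$ there.

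{\bf Part 2: comparison with a pure parameter.}
By (A1), $P^\circ=P_{\theta^\circ}$ has full support, and we may assume that
$P$ does too. The maximum $L_P^*$ of $L_P$ over pure parameters is attained,
because $L_P=-\infty$ at their impure limit points. It suffices to prove that,
for $P$ near $P^\circ$, every impure $\theta$ has $\Psi_P(\theta)<L_P^*$.

Suppose instead that $P_m\to P^\circ$ and that impure points $\theta_m$ satisfy
$\Psi_{P_m}(\theta_m)\ge L_{P_m}^*$. Pass to a subsequence with
$\theta_m\to\theta'$. Since
$L_{P_m}(\theta_m)\ge L_{P_m}(\theta^\circ)$, we get
$\KL(P^\circ\|P_{\theta'})=0$. By (A3), $\theta'$ is pure, with some assignment
$k(v)$. Let
\[
\delta_m=\sum_v\sum_{k\ne k(v)}\pi_{m,k}(v).
\]
Then $\delta_m\to0$, and $\delta_m>0$ for large $m$. Setting these entries to
zero and renormalizing gives a pure point $\widetilde\theta_m$ whose profiles
are at $\ell_1$ distance $2\delta_m$ from those of $\theta_m$.

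The gradient of $L_P$ along the space of profiles is continuous in $(P,\theta)$
near $(P^\circ,\theta')$. It vanishes at that point, because
$P_{\theta'}=P^\circ$ and $\sum_xp_\theta(x)=1$. Hence
$L_{P_m}(\theta_m)=L_{P_m}(\widetilde\theta_m)+o(\delta_m)$.

Choose $v$ and $k\ne k(v)$ with $\pi_{m,k}(v)\ge\delta_m/(K|\cV|)$, and a
pattern $x$ with some $x_r=v$. Let $g=(k(x_1),\dots,k(x_N))$, and let $g'$ have
$k$ in position $r$ instead. Both have posterior probability at least a
constant times $\delta_m$, and $P_m(x)$ is bounded below. By \eqref{eq:gap},
for some $c>0$ and all large $m$,
\[
\Psi_{P_m}(\theta_m)\le L_{P_m}(\widetilde\theta_m)+o(\delta_m)-c\delta_m
<L_{P_m}^* .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
As $P\to P_{\theta^\circ}$, every limit point of maximizers has law
$P_{\theta^\circ}$, as in the preceding proof. By Lemma~\ref{lem:id} it is a
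relabeling of $\theta^\circ$. There are only finitely many pure profile
matrices in this model. So, by Theorem~\ref{thm:pure}, there is a neighborhood
$\mathcal U$ of $P_{\theta^\circ}$ on which $M(P)$ is the set of maximizers of
$L_P$ over $\alpha\in\cA$ and the two labelings of $\Pi^\circ$. At those
parameters $p_\theta(x)$ depends only on the number of yes answers. Thus, on
$\mathcal U$, the set $M(P)$ depends only on the law of that number.

Couple the two samples so that corresponding individuals have the same number
of yes answers, and use the same resampling indices. Restrict $\theta,\theta'$
so that their laws stay a fixed distance inside $\mathcal U$. By Hoeffding's
inequality, all $2(B+1)$ empirical and bootstrap distributions lie in
$\mathcal U$ with probability at least $1-C(B+1)e^{-cn}$. On this event the
outputs coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
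The ELBO depends on $x$ only through $y$. By Lemma~\ref{lem:rep} and the
implicit function theorem, it is analytic on the connected set of probes. Let
$\nu$ be a nonzero signed measure of total mass zero on the finite set of count
vectors. We show that
\[
F_\nu(\eta)=\sum_y\nu(y)\,\cE(\eta|y)
\]
is not identically zero. Its zero set is then null, which proves (a).

{\bf Part 1: expansion near identical profiles.}
Let $r\ge1$ be the least degree of a polynomial in $y$ with nonzero
$\nu$-integral. If $r=1$, give all groups the same profile $p$. Then
$F_\nu=\sum_v(\int y_v\,d\nu)\log p_v$, which is unbounded as a suitable $p_v$
tends to zero.

Let $r\ge2$. The polynomial $b\mapsto\int(b\cdot y)^r\,d\nu$ is not zero. So it
is nonzero at some $b$ that takes both signs on every $\cV_j$. Choose positive
probability vectors $p$ on the $\cV_j$ with $\sum_{v\in\cV_j}p_vb_v=0$. Given
$\alpha\in(1/2,\infty)^K$, let $w^*$ be the mode of $h_\alpha$. For small
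$\epsilon$, use the probe
\[
\pi_k(v)=p_v\{1+\epsilon b_v(1\{k=1\}-w_1^*)\},
\quad\text{so that}\quad
\pi(v)\cdot w=p_v\{1+\epsilon b_v(w_1-w_1^*)\}.
\]
Put $Y_l=\sum_vb_v^ly_v$ and
\[
\Lambda(s_1,\dots,s_r)=\max_{w\in\Delta,\ \min_kw_k\ge w_0/2}
\Big\{\sum_{l=1}^r\frac{(-1)^{l-1}}l\,s_l(w_1-w_1^*)^l+h_\alpha(w)\Big\}.
\]
This function is analytic near zero, by strong concavity. Expanding the
logarithm in \eqref{eq:rep} gives
\[
\cE(\eta|y)=\sum_vy_v\log p_v
+\Lambda(\epsilon Y_1,\epsilon^2Y_2,\dots,\epsilon^rY_r)+O(\epsilon^{r+1}).
\]
Among the Taylor terms of order at most $\epsilon^r$, all but the multiple of
$Y_1^r$ have degree less than $r$ in $y$. They integrate to zero under $\nu$.
Thus
\[
F_\nu(\eta)=c_r(\alpha)\,\epsilon^r\int(b\cdot y)^r\,d\nu+O(\epsilon^{r+1}),
\]
where $c_r(\alpha)$ is the coefficient of $s_1^r$ in $\Lambda$. It remains to
find one $\alpha$ with $c_r(\alpha)\ne0$.

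{\bf Part 2: a nonzero coefficient.}
Let $\alpha=a\bar w$ with $\bar w\in\Delta$. For $\sigma$ near zero, let
$w(\sigma)$ maximize $\sigma w_1+h_\alpha(w)/a$. By the envelope theorem,
$c_r(\alpha)\ne0$ exactly when $w_1^{(r-1)}(0)\ne0$.

As $A\to\infty$, $e^{\psi(At)}/A\to t$ locally uniformly on the complex right
half-plane, and hence with all derivatives. So as $a\to\infty$, the map
$\phi/(a+N)\mapsto w$ of Lemma~\ref{lem:rep} and its inverse converge to the
identity of $\Delta$, locally uniformly with all derivatives. By
\eqref{eq:grad}, $\nabla h_\alpha/a$ converges in the same sense to the
gradient along $\Delta$ of $\sum_k\bar w_k\log w_k$. By the implicit function
theorem, the derivatives of $w_1(\sigma)$ at zero converge to those for this
limiting penalty. In the limit, the first-order conditions give
\[
(1-\sigma)w_1+\sigma w_1^2=\bar w_1 .
\]
The solution with $w_1(0)=\bar w_1$ is analytic in $(\sigma,\bar w_1)$ near
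zero and equals $\bar w_1/(1-\sigma)+O(\bar w_1^2)$. Its derivative of order
$r-1$ at $\sigma=0$ is $(r-1)!\,\bar w_1+O(\bar w_1^2)$. Taking $\bar w_1$
small and then $a$ large gives $c_r(\alpha)\ne0$.

{\bf Part 3: estimation and the bootstrap.}
Let $Q_\theta$ be the law of $y$. It determines $P_\theta$, since replicates
are exchangeable. By (A0) and Lemma~\ref{lem:id}, the analytic map
$\theta\mapsto Q_\theta$ is finite-to-one on an open set of full measure. Its
Jacobian therefore has rank $d$ almost everywhere. Fix an interior $\theta_0$
where the rank is $d$ and Lemma~\ref{lem:id} applies. Let
\[
\mathcal N=\big(\{Q_\theta-Q_{\theta_0}:\theta\in\Theta\}\cup
\{\nabla Q_{\theta_0}u:u\in\R^d\}\big)\setminus\{0\}.
\]
This is a semialgebraic set of dimension at most $d$.

Let $e$ be the dimension of the set of probes, and restrict each $\eta_l$ to a
compact box in it. The set of $(\nu,\eta_1,\dots,\eta_{d+1})$ with
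$\nu\in\mathcal N$ and all $F_\nu(\eta_l)=0$ is definable. By Parts 1 and 2,
its dimension is at most $d+(d+1)(e-1)<(d+1)e$. Its projection onto the probes
is therefore null, and countably many boxes suffice. So for almost every choice
of probes, the map $\gamma(\theta)=(\Psi_{P_\theta}(\eta_l))_l$ has an
injective derivative at $\theta_0$, and takes the value $\gamma(\theta_0)$ only
at relabelings of $\theta_0$.

By compactness, when the empirical law $Q$ of $y$ is near $Q_{\theta_0}$, every
minimizer is near a relabeling of $\theta_0$. At $(Q_{\theta_0},\theta_0)$ the
Hessian of the criterion is $2\nabla\gamma^T\nabla\gamma$, which is positive
definite. The relabeled minimizer is thus an analytic function $\tau(Q)$, and
$\tau(Q_\theta)=\theta$ near $\theta_0$. In particular, $\nabla\tau$ maps the
tangent space of the simplex onto $\R^d$. The multinomial covariance is
nonsingular on that space, since $Q_{\theta_0}$ has full support. The delta
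method and its bootstrap version (van der Vaart, 1998, Theorems 3.1 and 23.5)
complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coin}]
{\bf Part 1: the population maximizer.}
Write $w=(\frac12+s,\frac12-s)$ and $H(s)=h_\alpha(w)$. The function $H$ is
even and strictly concave. Any profiles give
$\pi(\text{yes})\cdot w=\beta_0+\beta s$ with $|\beta|\le1$, and $|\beta|=1$
only at $\theta_{1/2}$ and its relabeling. For a pattern $x$ with $y$ yes
answers, put $\ell(p)=y\log p+(N-y)\log(1-p)$.

Let $\bar x$ reverse all the answers of $x$. Let $s,s'$ be maximizers in
\eqref{eq:rep} for $x,\bar x$, and put $\bar s=(s-s')/2$. Concavity gives
\begin{align*}
\cE(\theta|x)+\cE(\theta|\bar x)
&=\ell(\beta_0+\beta s)+\ell(1-\beta_0-\beta s')+H(s)+H(-s')\\
&\le2\{\ell(\tfrac12+\beta\bar s)+H(\bar s)\}\\
&\le2\{\ell(\tfrac12+\beta\bar s)+H(\beta\bar s)\}
\ \le\ 2\,\cE(\theta_{1/2}|x).
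\end{align*}
Suppose that $|\beta|<1$, $y\ne N/2$ and the left side is finite. If
$\bar s\ne0$, the second inequality is strict. If $\bar s=0$, the third is
strict, because $\ell'(1/2)\ne0=H'(0)$. Each $P_{\theta_t}$ has full support
and is invariant under reversal. Averaging shows that $M(P_{\theta_t})$
consists of $\theta_{1/2}$ and its relabeling.

{\bf Part 2: stability.}
Near $\theta_{1/2}$, use its two vanishing profile entries as coordinates. By
the implicit function theorem, $\Psi_P$ is continuously differentiable there,
jointly with $P$. At $P=P_{\theta_t}$ and $\theta_{1/2}$, its two partial
derivatives are the quantities $G_k(v)-\mu_{1k}$ at the two zeros. They are
equal by symmetry. Their sum is negative by \eqref{eq:key}, since $w\ne w^*$
whenever $y\ne N/2$.

Both derivatives remain negative for nearby $(P,\theta)$. For $P$ near
$P_{\theta_t}$, Part 1 and compactness place every maximizer near
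$\theta_{1/2}$ or its relabeling, so every maximizer equals one of them. The
curve $\{P_{\theta_t}\}$ is compact, so one radius works for all $t$.
Hoeffding's inequality for the empirical and bootstrap distributions finishes
the proof.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Anandkumar, A., Foster, D. P., Hsu, D., Kakade, S. M. and Liu, Y.-K.
(2012). A spectral algorithm for latent Dirichlet allocation. \emph{NIPS}.
\item Asuncion, A., Welling, M., Smyth, P. and Teh, Y. W. (2009). On smoothing
and inference for topic models. \emph{UAI}.
\item Balke, N., Bonhomme, S. and Lamadon, T. (2026). Indirect variational
inference: Applications to earnings dynamics. arXiv:2607.15168.
\item Bierens, H. J. (1990). A consistent conditional moment test of functional
form. \emph{Econometrica} 58.
\item Blei, D. M., Ng, A. Y. and Jordan, M. I. (2003). Latent Dirichlet
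allocation. \emph{J. Mach. Learn. Res.} 3.
\item Calzolari, G., Fiorentini, G. and Sentana, E. (2004). Constrained
indirect estimation. \emph{Rev. Econ. Stud.} 71.
\item Chen, Y.-C., Wang, Y. S. and Erosheva, E. A. (2018). On the use of
bootstrap with variational inference: Theory, interpretation, and a two-sample
test example. \emph{Ann. Appl. Stat.} 12. arXiv:1711.11057.
\item Chwialkowski, K., Ramdas, A., Sejdinovic, D. and Gretton, A. (2015). Fast
two-sample testing with analytic representations of probability measures.
\emph{NIPS}.
\item Erosheva, E. A., Fienberg, S. E. and Joutard, C. (2007). Describing
disability through individual-level mixture models for multivariate binary
data. \emph{Ann. Appl. Stat.} 1.
\item Gallant, A. R. and Tauchen, G. (1996). Which moments to match?
\emph{Econometric Theory} 12.
\item Ghorbani, B., Javadi, H. and Montanari, A. (2019). An instability in
variational inference for topic models. \emph{ICML}.
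\item Gouri\'eroux, C., Monfort, A. and Renault, E. (1993). Indirect inference.
\emph{J. Appl. Econometrics} 8.
\item Jordan, M. I., Ghahramani, Z., Jaakkola, T. S. and Saul, L. K. (1999). An
introduction to variational methods for graphical models. \emph{Mach. Learn.}
37.
\item Kuk, A. Y. C. (1995). Asymptotically unbiased estimation in generalized
linear models with random effects. \emph{J. R. Stat. Soc. B} 57.
\item Minka, T. and Lafferty, J. (2002). Expectation-propagation for the
generative aspect model. \emph{UAI}.
\item Nakajima, S., Sato, I., Sugiyama, M., Watanabe, K. and Kobayashi, H.
(2014). Analysis of variational Bayesian latent Dirichlet allocation: Weaker
sparsity than MAP. \emph{NIPS}.
\item Pati, D., Bhattacharya, A. and Yang, Y. (2018). On statistical optimality
of variational Bayes. \emph{AISTATS}.
\item Sontag, E. D. (2002). For differential equations with $r$ parameters,
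$2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12.
\item Turner, R. E. and Sahani, M. (2011). Two problems with variational
expectation maximisation for time-series models. In \emph{Bayesian Time Series
Models}. Cambridge University Press.
\item van den Dries, L. and Miller, C. (1996). Geometric categories and
o-minimal structures. \emph{Duke Math. J.} 84.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.
\item Westling, T. and McCormick, T. H. (2019). Beyond prediction: A framework
for inference with variational approximations in mixture models. \emph{J.
Comput. Graph. Stat.} 28.
\item Zhong, C., Mukherjee, S. and Sen, B. (2025). Variational inference for
latent variable models in high dimensions. arXiv:2506.01893.
\end{list}

\end{document}
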